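# Near-optimal control of assemble-to-order systems with Poisson demand and high back-order penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continuous-time assemble-to-order (ATO) systems with Poisson demand, deterministic lead times and unit component usage. Van Jaarsveld and Scheller-Wolf (2015) fixed such a system and multiplied all back-order penalties by $p\to\infty$. They proved that base-stock levels that ignore simultaneous stock-outs (ISS), combined with first-come first-serve (FCFS) allocation, then have a bounded optimality gap. We strengthen this result in two ways.

First, in the same limit, the gap is $O((\log\log p)^2/\log p)$ once components with identical usage and identical lead times are merged. Without merging, it tends to zero if and only if there are no such components.

Second, we no longer hold the system fixed. We give a formula for the optimal cost, and a base-stock policy that rations each component with a leaky bucket. Both are within a factor $1+O(\sqrt\eta)$ of the optimum over all policies as an explicit parameter $\eta$ tends to zero, with absolute constants. This parameter is small when the penalty-to-holding-cost ratios are large, and the number of components per product and the reciprocals of the lead time demands are subpolynomial in these ratios. The number of products, the demand volume and the penalty asymmetry may be arbitrarily large.

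As an application, fix the bill of materials, holding costs, lead times and product mix, and let the volume be bounded away from zero. If penalties grow as powers of $p$, and two products with different powers share a component, then ISS with FCFS is asymptotically optimal exactly when the volume is $o(\log p)$.

**Keywords:** Assemble-to-order systems, Base-stock policies, First-come first-serve allocation, Rationing, Asymptotic optimality

## 1 Introduction

An ATO firm must decide how much of each component to order, and which product receives a component in short supply. Optimal decisions depend on every outstanding order, so firms use simple rules. A common choice is to set each base-stock level by a separate newsvendor calculation (ISS) and to allocate FCFS.

The strongest support we know for this choice under high penalties is Proposition 4 of van Jaarsveld and Scheller-Wolf (2015), hereafter vJ&S-W. They multiply all penalties by $p$, keep everything else fixed, and show that the ratio of the ISS cost to the optimal cost tends to one. Their proof bounds the limiting cost difference by three times the sum of the component holding costs. Three questions remain:

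1. Does the cost difference vanish?
2. What is the optimal cost, and which policy attains it, if volume, assortment and penalty asymmetry grow together with the penalties?
3. When is FCFS still adequate in such limits?

We answer these questions in the model of vJ&S-W: Poisson demand, deterministic lead times and unit usage.

For the first question, the only obstacle is a pair of components that are used by the same products and have the same lead time. After such components are merged, the difference tends to zero (Proposition 1).

Our main result, Proposition 2, addresses the second question. It approximates the optimal cost by a sum of one-dimensional convex minimizations, one per component. The minimizers define a base-stock policy with a simple rationing rule. The relative error of both the formula and the policy is $O(\sqrt\eta)$ for small $\eta$, where $\eta$ is defined in (7). For example, suppose that products have at most $m$ components, every product has mean demand at least one during each relevant lead time, and all newsvendor fractiles are at least $1-e^{-\theta}$. Then $\eta\le(\log m+\log(e+\theta))/\theta$, whatever the other data may be.

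For the third question, we derive a corresponding formula for FCFS, also for small $\eta$ (Proposition 3). Comparing the two formulas gives a sharp threshold for the asymptotic optimality of FCFS when penalties grow polynomially (Corollary 4).

Section 2 discusses earlier work. Section 3 introduces the model, the formula and the policies. Section 4 states the results, and Section 5 concludes. Proofs are in the appendices.

## 2 Literature review

**High penalties and newsvendor bounds:** Lu and Song (2005) introduce the ISS levels and bound optimal FCFS base-stock levels by newsvendor solutions. Our starting point is vJ&S-W. DeValve et al. (2020) use a newsvendor decomposition and its dual for the one-period problem, with a guarantee that grows with product size. Dividing a product's penalty among its components, as we do, is an idea from this line of work. DeValve and Myles (2025) give a constant-factor guarantee for a different model with flexible fulfillment; with positive lead times their guarantees are problem dependent.

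**High volume:** Doğru et al. (2010) develop a stochastic programming lower bound. It leads to asymptotically optimal policies for identical lead times (Reiman and Wang 2015) and for general lead times (Reiman et al. 2023). In these results lead times grow while costs stay fixed. Their stochastic programs make all allocations at a single moment, after demand is known. This is too optimistic in our regime (see Section 4.4), so our bounds charge back-orders at several moments within a lead time.

**Rationing:** Critical-level policies go back to Topkis (1968), and de Véricourt et al. (2002) study them in make-to-stock queues. For deterministic lead times, Arslan et al. (2007) optimize within the class of critical-level policies. Fadıloğlu and Bulut (2010) propose a heuristic that uses information on outstanding orders. We know of no earlier uniform asymptotic optimality result under high penalties, even for one component.

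**Borrowed tools:** The leaky bucket and its bound on admitted traffic are due to Turner (1986) and Cruz (1991). Buffers with class-dependent thresholds, with one decay rate for each layer, are analyzed by Kulkarni et al. (1995). Glasserman (1997) uses such decay rates to set safety stocks. We also use the tail-mean form of the newsvendor cost (Rockafellar and Uryasev 2000) and its exponential bound (Ahmadi-Javid 2012). Our contribution is to show that a bucket with the right drain rate matches a lower bound on all ATO policies.

## 3 Methods

### 3.1 Model and preliminaries

Superscripts $i\in\mathcal I$ denote products and subscripts $j\in\mathcal J$ denote components. Both sets are finite. Product demands are independent Poisson processes, assembly is instantaneous, and unmet demand is back-ordered. We use the following notation:

- $\mathcal J^i$: the components of product $i$, each used once. $\mathcal I_j$: the products that use $j$. All these sets are nonempty, and $m=\max_i|\mathcal J^i|$.
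- $\lambda^i,b^i>0$: the demand rate and back-order penalty of product $i$.
- $h_j,l_j>0$: the holding cost and lead time of component $j$, with $\bar l=\max_jl_j$.
- $h^i=\sum_{j\in\mathcal J^i}h_j$ and $\tilde b^i=b^i+h^i$. The newsvendor fractile of product $i$ is $b^i/\tilde b^i$.
- $\lambda_j=\sum_{i\in\mathcal I_j}\lambda^i$ and $\nu_j=\lambda_jl_j$.
- $D^i(t,t']$ and $D_j(t,t']$: the demand for product $i$ and for component $j$ in $(t,t']$.
- $B^i(t)$, $H_j(t)$ and $Y_j(t)$: back-orders, on-hand stock (including committed stock) and inventory position.

A policy starts from a deterministic finite state and makes non-anticipating, possibly randomized, ordering and allocation decisions. Its cost is the limit superior of the time average of $\mathbb E[\sum_jh_jH_j(t)+\sum_ib^iB^i(t)]$. Let $C^*$ be the infimum of the cost over all policies. Let $C^f$ be the infimum over policies that commit the units of each component to demands in order of arrival (FCFS). Neither infimum is restricted to base-stock replenishment.

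For $t\ge\bar l$, every policy satisfies

$$H_j(t)=Y_j(t-l_j)-D_j(t-l_j,t]+\sum_{i\in\mathcal I_j}B^i(t)\ge0.\tag{1}$$

Hence the expected cost rate at time $t$ is

$$\sum_jh_j\big(\mathbb EY_j(t-l_j)-\nu_j\big)+\sum_i\tilde b^i\,\mathbb EB^i(t).\tag{2}$$

### 3.2 Base-stock levels under FCFS

Let $D_j$ be Poisson with mean $\nu_j$. For $\theta>0$ define

$$n_j(\theta)=\min_{s\in\mathbb R}\big\{s-\nu_j+e^\theta\,\mathbb E(D_j-s)^+\big\}.$$

The minimum is attained at a nonnegative integer. Put

$$\bar b_j=\sum_{i\in\mathcal I_j}\lambda^i\tilde b^i/\lambda_j,\qquad \bar\theta_j=\log(\bar b_j/h_j).$$

The ISS level is the greatest minimizer for $\theta=\bar\theta_j$. It is the largest integer $s$ with $\bar b_j\mathbb P(D_j\ge s)\ge h_j$. Let $C^u$ be the cost of these levels under FCFS.

A product's waiting time is the maximum of its component waiting times, and so is at most their sum. Under FCFS with level $s$, the mean wait for component $j$ is $\mathbb E(D_j-s)^+/\lambda_j$. Little's formula and (2) give

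$$C^u\le\sum_jh_jn_j(\bar\theta_j).\tag{3}$$

We call distinct components $j,j'$ *twins* if $\mathcal I_j=\mathcal I_{j'}$ and $l_j=l_{j'}$. The *merged ISS* policy treats each maximal set of twins as one component whose holding cost is the sum of theirs. All members receive the resulting level, and allocation is FCFS. Its cost is $C^{mu}$.

### 3.3 A formula for the safety stock

For $r>1$, let $\Gamma(r)$ be the positive root $\gamma$ of $e^\gamma-1=r\gamma$. The function $\Gamma$ is strictly increasing. For $i\in\mathcal I_j$, define the *exponent* $\theta^i_j=\log(\tilde b^i/h_j)>0$. Let

$$\nu_j(x)=l_j\sum_{i\in\mathcal I_j:\ \theta^i_j\ge x}\lambda^i$$

be the mean lead time demand of the products with exponent at least $x$. Our approximation of the optimal cost is $\hat C=\sum_jh_jG_j$, where

$$G_j=\min_{\mu>\nu_j}\left\{\mu-\nu_j+\int_0^{\max_i\theta^i_j}\frac{dx}{\Gamma(\mu/\nu_j(x))}\right\}.\tag{4}$$

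The integral is a finite sum, and the objective is convex (Lemma A2).

When all exponents equal $y$ and $\nu_j=\nu$, the minimum is

$$g(\nu,y)=\min_{\gamma>0}\frac{\nu(e^\gamma-1-\gamma)+y}{\gamma}\ \ge\ \sqrt{2\nu y}.\tag{5}$$

Equivalently, $g=g(\nu,y)$ is the positive solution of $I(\nu,\nu+g)=y$, where $I(\nu,z)=z\log(z/\nu)-z+\nu$. Our approximation of the FCFS cost is

$$\hat C^f=\sum_jh_j\,g(\nu_j,\bar\theta_j).\tag{6}$$

Three properties follow directly from (4):

- **Monotonicity:** $G_j$ is nondecreasing in every exponent.
- **Scaling:** multiplying all exponents by $\alpha>0$ multiplies $G_j$ by a factor between $\alpha$ and $1$.
- **Homogeneity:** multiplying all exponents and all demand rates by $\alpha$ multiplies $G_j$ by $\alpha$.

The accuracy of both approximations is governed by

$$\eta=\max_{j\in\mathcal J,\ i\in\mathcal I_j}\frac{\log m+\log(e+\theta^i_j)+\log^+\!\big(1/\nu_j(\theta^i_j)\big)}{\theta^i_j}.\tag{7}$$

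### 3.4 The bucket policy

Assume $\eta\le1/16$ and put $\epsilon=\sqrt\eta$. The policy treats each component $j$ separately, so we drop $j$ from the new symbols.

**Tiers:** Let $x_0=0$ and let $x_1$ be the smallest exponent of component $j$. Let $x_{k+1}$ be the smallest exponent exceeding $(1+\epsilon)x_k$, as long as one exists. This gives $x_1<\dots<x_N$. Tier $k$ consists of the products with exponent in $[x_k,(1+\epsilon)x_k]$. Put $y_k=x_k-x_{k-1}$ and $\Lambda_k=\nu_j(x_k)$, so that $\Lambda_1=\nu_j$.

**Parameters:** Let $\mu$ attain

$$\underline G=\min_{\mu>\nu_j}\Big\{\mu-\nu_j+\sum_{k=1}^N\frac{y_k}{\gamma_k}\Big\},\qquad\gamma_k=\Gamma(\mu/\Lambda_k).\tag{8}$$

Define thresholds and a base-stock level by

$$K_0=-1,\qquad K_k=K_{k-1}+1+(1+2\epsilon)\frac{y_k}{\gamma_k},\qquad s_j=\lfloor\mu+K_N+1\rfloor.$$

**Operation:** Start with $s_j$ units on hand, and order one unit at each demand for $j$. Keep a counter $V$, initially zero, which drains at rate $\mu/l_j$ while it is positive. When a tier $k$ demand arrives:

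- If $V\le K_k$, the demand is *admitted*. It receives an uncommitted unit from stock, and $V$ increases by one. The unit it orders will become uncommitted stock.
- If $V>K_k$, the demand is *deferred*. It receives the unit that it orders, $l_j$ time units later.

A product is assembled once all its units are on hand. Let $C^b$ be the cost of this policy.

The policy is feasible. Since $0\le V\le K_N+1$, at most $\lfloor\mu+K_N+1\rfloor=s_j$ demands are admitted in any interval $(t-l_j,t]$. Uncommitted stock at time $t$ equals $s_j$ minus this number. As under FCFS, the delivery date is known when the demand arrives.

## 4 Results

### 4.1 The additive gap in a fixed system

**Proposition 1.** *Let $b^i=pb^i_1$ with $b^i_1>0$ and $p\in\{1,2,\dots\}$, and keep all other data fixed. As $p\to\infty$:*

1. *$C^{mu}_p-C^*_p=O\big((\log\log p)^2/\log p\big)$, where the constant depends on the fixed data.*
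2. *$C^u_p-C^*_p\to0$ if and only if the system has no twins.*

In this limit, rationing and coordinated ordering together save a vanishing amount, even in absolute terms. Twins do occur in practice: vJ&S-W (Section 4.7) point out three such components in their PC assembly case.

### 4.2 Uniform results

**Proposition 2.** *Every system of Section 3.1 with $\eta\le1/16$ satisfies*

$$(1-11\sqrt\eta)\,\hat C\ \le\ C^*\ \le\ C^b\ \le\ (1+8\sqrt\eta)\,\hat C.$$

*In particular, $C^*/\hat C\to1$ and $C^b/C^*\to1$ along any sequence of systems with $\eta\to0$.*

The bill of materials, demand rates, lead times and costs may all change along the sequence.

### 4.3 The cost of FCFS

**Proposition 3.**

1. *Let $\underline\theta_j=\min_{i\in\mathcal I_j}\log(\tilde b^i/h^i)$ and $\zeta=\max_j\bar\theta_j/\underline\theta_j$. Every system of Section 3.1 satisfies $C^u\le\zeta\,(C^*+\sum_jh_j)$.*
2. *If $\eta\le1/16$, then $(1-5\eta)\hat C^f\le C^f\le C^u\le\hat C^f$.*

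In the limit of Proposition 1, we have $\zeta=1+O(1/\log p)$ and $C^*_p=o(\log p)$. So Part 1 gives $\limsup(C^u_p-C^*_p)\le\sum_jh_j$ even when there are twins.

By Part 2 and Proposition 2, ISS is asymptotically optimal among FCFS policies whenever $\eta\to0$. It is then asymptotically optimal among all policies exactly when $\hat C^f/\hat C\to1$. The next result evaluates this criterion.

**Corollary 4.** *Fix the bill of materials, holding costs and lead times. Let $b^i=p^{a^i}b^i_1$ and $\lambda^i=v\lambda^i_1$, where $a^i,b^i_1,\lambda^i_1>0$ are fixed and the volume $v=v(p)\ge1$ is arbitrary. Let $\underline a_j$ and $\bar a_j$ be the minimum and maximum of $a^i$ over $\mathcal I_j$. Let $\nu_{j1}$ be the value of $\nu_j$ at $v=1$. As $p\to\infty$:*

1. *$C^b/C^*\to1$ and $C^u/C^f\to1$.*
2. *If $\underline a_j=\bar a_j$ for all $j$, then $C^u/C^*\to1$.*
3. *Otherwise, $C^u/C^*\to1$ if and only if $v/\log p\to0$. If $v/\log p\to\infty$, then*

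$$\frac{C^f}{C^*}\ \to\ \frac{\sum_jh_j\sqrt{\nu_{j1}\bar a_j}}{\sum_jh_j\sqrt{\nu_{j1}\underline a_j}}\ >\ 1.$$

Proposition 4 of vJ&S-W is the case $a^i=1$, $v=1$. Part 3 shows that its conclusion does not extend to all high-penalty limits. Every FCFS policy can lose an arbitrarily large factor, although all newsvendor fractiles tend to one.

### 4.4 Discussion

**The terms in $\eta$:** The formula fails if either the first or the third term in the numerator of (7) is dropped. Take one product with $\tilde b=e^\theta$, let all holding costs be one, and let $\theta\to\infty$.

- Let the product have $m=\lceil e^{\theta/2}\rceil$ twin components with $\nu_j=\theta^2$. Merging them and using (3) and (13) gives $C^*\le m\,g(\theta^2,\theta/2)$. Hence $\limsup C^*/\hat C\le1/\sqrt2$.
- Let it have one component with $\nu_j=e^{-2\theta}$. Holding no stock costs $o(1)$, whereas $\hat C\to1/2$.

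**Single-moment lower bounds:** For one component, the bound in Section 3.3 of vJ&S-W assigns every shortage to the cheapest product. It therefore equals $h_jn_j(\min_i\theta^i_j)$. In Corollary 4 with $v=1$, this is asymptotically only the fraction $\underline a_j/\bar a_j$ of $C^*$, because $g(\nu,y)\sim y/\log y$. Such a bound could not yield Proposition 2.

**Size of the constants:** The lower bound in Proposition 2 is positive only when $\eta<1/121$, which requires penalties far beyond practical values. The proposition identifies the leading term of the optimal cost and a policy that attains it. We make no claim about how that policy performs at ordinary service levels. Part 1 of Proposition 3 applies at every service level.

## 5 Conclusions and future research

In a fixed system with proportionally growing penalties, ISS with FCFS has a vanishing additive gap once twins are merged. When the system changes as well and $\eta\to0$, independent base-stock replenishment remains asymptotically optimal, but FCFS need not. One counter per component then suffices for asymptotically optimal allocation, and (4) gives the optimal cost to first order.

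We do not know whether the rate $\sqrt\eta$ is best possible. Products with polynomially many components in the penalty ratio require a different formula, as do extremely slow-moving products. Extensions to batch demand and random lead times are also open.

## A Auxiliary lemmas

**Lemma A1.** *Let $\omega^i$ be measures on $[0,\bar l]$ with total mass at most $\tilde b^i$. Suppose that a policy satisfies, for all $t\ge\bar l$,*

$$\sum_jh_j\big(\mathbb EY_j(t-l_j)-\nu_j\big)+\sum_i\int\mathbb EB^i(t-u)\,\omega^i(du)\ge L.$$

*Then its cost is at least $L$.*

*Proof.* Integrate over $t\in[\bar l,T]$ and compare with (2). For each $u\in[0,\bar l]$,

$$\int_{\bar l}^T\mathbb EB^i(t-u)\,dt\le\int_{\bar l}^T\mathbb EB^i(t)\,dt+\int_0^{\bar l}\mathbb EB^i(t)\,dt.$$

The last term is finite and does not depend on $T$. Divide by $T$ and let $T\to\infty$. ∎

**Lemma A2.** *Let $\Lambda_1\ge\dots\ge\Lambda_N>0$ and $y_1,\dots,y_N>0$. The function $F(\mu)=\mu-\Lambda_1+\sum_ky_k/\Gamma(\mu/\Lambda_k)$ is convex on $(\Lambda_1,\infty)$ and attains its minimum $F^*$. There are $u_k>0$ with $\sum_ku_k=1$ such that $g_k=g(\Lambda_ku_k,y_k)$ satisfy*

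$$\sum_k(\Lambda_ku_k+g_k)=\Lambda_1+F^*,\qquad\sum_kg_k\le2F^*.$$

*Proof.* Write $\gamma_k=\Gamma(\mu/\Lambda_k)$. Differentiating $\mu=\Lambda_k(e^{\gamma_k}-1)/\gamma_k$ gives $F'(\mu)=1-\sum_ku_k$, where

$$u_k=\frac{y_k}{\Lambda_k(\gamma_ke^{\gamma_k}-e^{\gamma_k}+1)}.$$

Each $u_k$ decreases in $\mu$, and $F\to\infty$ at both ends of its domain. So $F$ is convex and has a minimizer, at which $\sum_ku_k=1$.

At this point $I(\Lambda_ku_k,\Lambda_ku_ke^{\gamma_k})=y_k$, so $g_k=\Lambda_ku_k(e^{\gamma_k}-1)$. Moreover $\Lambda_ku_ke^{\gamma_k}=y_k/\gamma_k+\mu u_k$. Summing over $k$ gives the identity.

Finally, $\tanh(\gamma/2)\le\gamma/2$ is equivalent to $\gamma(e^\gamma-1)\le2(\gamma e^\gamma-e^\gamma+1)$. Hence $g_k\le2y_k/\gamma_k$, and summing gives the inequality. ∎

**Lemma A3.** *Let $D$ be Poisson with mean $\nu$. Let $y\ge2$, $0<\epsilon\le1/2$ and $g=g(\nu,y)$. Then*

$$\mathbb P\big(D\ge\nu+(1-\epsilon)g-1\big)\ge\epsilon e^{-y-1}.$$

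*Proof.* For an integer $k\in(\nu,\nu+g]$, the bound $k!\le e\sqrt k\,(k/e)^k$ gives

$$\mathbb P(D=k)\ge e^{-I(\nu,k)-1}/\sqrt k\ge e^{-y-1}/\sqrt k.$$

By (5), $\nu\le g^2/4$.

Suppose $g\ge2$. The interval $(\nu+(1-\epsilon)g-1,\ \nu+g]$ contains at least $\epsilon g$ integers. All of them exceed $\nu$ and are at most $\nu+g\le g^2$. Summing their probabilities proves the claim.

Suppose $g<2$. Then $\nu<1$ and $k=\lfloor\nu+g\rfloor\le2$. If $k=0$, the event is certain. Otherwise the single value $k$ belongs to the event and has probability at least $e^{-y-1}/\sqrt2$. ∎

**Lemma A4.** *Let $\eta\le1/16$. The quantities in Section 3.4 satisfy*

$$\eta x_1\ge\log(1/\eta)\ge1,\qquad y_k\ge\epsilon x_1,\qquad x_k\ge k\epsilon x_1,\tag{9}$$

$$\underline G\le G_j\le(1+\epsilon)\underline G,\qquad N\le6\epsilon\,\underline G.\tag{10}$$

*Proof.* By (7), $\eta x_1\ge\log(e+x_1)\ge1$. So $x_1\ge1/\eta$, and then $\eta x_1\ge\log(1/\eta)$. We have $y_1=x_1$, and $y_k>\epsilon x_{k-1}$ for $k\ge2$. This proves (9). Since $\epsilon\le1/4$, it also gives $y_k\ge\epsilon x_k/(1+\epsilon)\ge4\epsilon x_k/5$.

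The quantity $\underline G$ is (4) with the exponents in tier $k$ rounded down to $x_k$. Monotonicity and scaling give the first part of (10).

To bound $N$, first consider the tiers with $x_k^2\ge\mu$. Since $(e^\gamma-1)/\gamma\ge e^{\gamma/2}$, definition (7) gives

$$\gamma_k\le2\log(\mu/\Lambda_k)\le4\log x_k+2\log^+(1/\Lambda_k)\le4\eta x_k.$$

Each such tier contributes $y_k/\gamma_k\ge1/(5\epsilon)$ to (8). So there are at most $5\epsilon\underline G$ of them.

By (9), at most $\sqrt\mu/(\epsilon x_1)\le\epsilon\sqrt\mu$ tiers have $x_k^2<\mu$. If there is one, then $\mu>4$, and we claim that $\sqrt\mu\le\underline G$. If $\nu_j\le\mu/2$, then $\underline G\ge\mu-\nu_j\ge\mu/2\ge\sqrt\mu$. Otherwise $\underline G\ge g(\nu_j,x_1)\ge\sqrt{2\nu_jx_1}\ge\sqrt\mu$. So there are at most $\epsilon\underline G$ such tiers. ∎

## B Proof of propositions

In the lower bounds we fix a policy and a time $t\ge\bar l$, and write $D_j=D_j(t-l_j,t]$ and $Y_j=Y_j(t-l_j)$. Demand after $t-l_j$ is independent of $Y_j$.

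### Proof of Proposition 1

**Part 1.** The lower bound below uses only (2), Lemma A1 and the inequality $Y_j+\sum_{i\in\mathcal I_j}B^i(t)\ge D_j$ from (1). These are preserved if a set of twins is replaced by one component, with the summed holding cost and the holding-cost-weighted average inventory position. We may therefore assume that there are no twins and compare $C^*$ with (3). Throughout, $p$ is large.

*Step 1: Parameters.* Let $\lambda=\sum_i\lambda^i$ and $\tilde b_{\max}=\max_i\tilde b^i$. Choose a constant $\chi$ with $\tilde b_{\max}\le\chi\min_i\tilde b^i$ for all $p$. Set

$$\sigma=\frac{\log p}{\log\log p},\qquad d=\frac{2\bar l\log\sigma}{\sigma},\qquad\kappa=2\chi\Big(\lambda d+\frac2\sigma\Big),\qquad c_j=(1-\kappa)\frac{\bar b_j}{h_j}.$$

Write $\pi_j(r)=\mathbb P(D_j=r)$, and let $r_j$ be the largest integer with $c_j\pi_j(r_j)\ge1$. Since $c_j=\Theta(p)$, Stirling's formula gives $r_j/\sigma\to1$. Put

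$$q_j(r_j+1)=c_j\pi_j(r_j+1)<1,\qquad q_j(r_j)=1-q_j(r_j+1).$$

Then $q_j(r)\le c_j\pi_j(r)$ for both values $r\in\{r_j,r_j+1\}$.

*Step 2: Disjoint events.* The variable $D_j$ counts the demands whose type and time lie in $R_j=\mathcal I_j\times(t-l_j,t]$. Let $E_j$ be the event that

- (a) $D_j\in\{r_j,r_j+1\}$;
- (b) the last demand in $R_j$ arrives after $t-d$;
- (c) $D_{j'}<r_{j'}$ for every $j'$ with $l_{j'}\le l_j$ and $R_j\not\subseteq R_{j'}$.

This event depends only on demand in $(t-l_j,t]$. Because there are no twins, in every pair of components at least one is subject to (c) with respect to the other. So the events $E_j$ are disjoint.

Condition on $D_j=r\in\{r_j,r_j+1\}$. The demands in $R_j$ are then independent and identically distributed. Condition (b) fails with probability $(1-d/l_j)^r\le1/\sigma$.

In (c), $D_{j'}$ is the sum of a binomial variable and an independent Poisson variable. The binomial has $r$ trials and a fixed success probability below one, and the Poisson mean is fixed. Since $r_{j'}/r\to1$, condition (c) fails with probability exponentially small in $\sigma$. Hence $\mathbb P(E_j\mid D_j=r)\ge1-2/\sigma$.

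*Step 3: Weights.* Let $\iota_j$ be the type of the last demand in $R_j$. Since $\mathbb E[\tilde b^{\iota_j}\mid D_j=r]=\bar b_j$, we have

$$\mathbb E[\tilde b^{\iota_j}\mathbf 1_{E_j}\mid D_j=r]\ge\bar b_j-2\tilde b_{\max}/\sigma\ge(1-\kappa/2)\bar b_j.$$

Define

$$Z_j=\sum_{r\in\{r_j,r_j+1\}}q_j(r)\,\frac{\tilde b^{\iota_j}\mathbf 1_{E_j}\mathbf 1\{D_j=r\}}{\mathbb E[\tilde b^{\iota_j}\mathbf 1_{E_j}\mathbf 1\{D_j=r\}]}.$$

Then $Z_j$ is independent of $Y_j$, with $\mathbb EZ_j=1$ and $\mathbb E[Z_jD_j]=r_j+q_j(r_j+1)$. On $E_j$ it satisfies

$$h_jZ_j\le\frac{1-\kappa}{1-\kappa/2}\,\tilde b^{\iota_j}\le(1-\kappa/2)\,\tilde b^{\iota_j}.$$

Multiply (1) by $h_jZ_j$, take expectations and sum over $j$:

$$\sum_jh_j\mathbb EY_j+\mathbb E\sum_jh_jZ_j\sum_{i\in\mathcal I_j}B^i(t)\ \ge\ \sum_jh_j\big(r_j+q_j(r_j+1)\big).\tag{11}$$

*Step 4: Charging back-orders.* Let $B=\sum_iB^i$. On $E_j$, let $\tau\in(t-d,t]$ be the time of the last demand in $R_j$. No other product in $\mathcal I_j$ is demanded in $[\tau,t]$, so

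$$\sum_{i\in\mathcal I_j}B^i(t)\le B^{\iota_j}(t)+B(\tau-).$$

At most one $Z_j$ is nonzero. Therefore

$$\sum_jh_jZ_j\sum_{i\in\mathcal I_j}B^i(t)\le(1-\kappa/2)\sum_i\tilde b^iB^i(t)+\tilde b_{\max}\sum_\tau B(\tau-),$$

where the last sum runs over all demand times in $(t-d,t]$. By the compensation formula for Poisson processes, this sum has mean $\lambda\int_0^d\mathbb EB(t-u)\,du$.

The total weight on product $i$ is thus $(1-\kappa/2)\tilde b^i+\tilde b_{\max}\lambda d\le\tilde b^i$. By (11) and Lemma A1,

$$C^*\ge\sum_jh_j\big(r_j-\nu_j+q_j(r_j+1)\big).$$

*Step 5: Comparison.* Bounding successive Poisson probabilities geometrically gives $\mathbb E(D_j-r_j)^+\le\pi_j(r_j+1)(1-\nu_j/r_j)^{-2}$. Take $s=r_j$ in the definition of $n_j$:

$$n_j(\bar\theta_j)\le r_j-\nu_j+\frac{q_j(r_j+1)}{(1-\kappa)(1-\nu_j/r_j)^2}=r_j-\nu_j+q_j(r_j+1)+O(\kappa).$$

Since $\kappa=O((\log\log p)^2/\log p)$, Part 1 follows from (3).

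**Part 2.** Without twins, $C^u=C^{mu}$ and Part 1 applies.

Otherwise, take a maximal set of twins, and let $j$ have the smallest holding cost in it. For a large integer $s$, let $p_s$ be the least $p$ with $\bar b_j\mathbb P(D_j\ge s)\ge h_j$. Along $p=p_s$, as $s\to\infty$,

$$\bar b_j\mathbb P(D_j\ge s)\to h_j,\qquad\bar b_j\mathbb P(D_j\ge s+1)\to0.$$

So for large $s$, ISS gives level $s$ to the members with holding cost $h_j$, and a lower level to any other member. Lower the levels that equal $s$ to $s-1$.

If some member has a higher holding cost, no product's waiting time changes, and the cost falls by at least $h_j$. If not, the first term of (2) falls by at least $2h_j$, and the second rises by at most $\bar b_j\mathbb P(D_j\ge s)=h_j+o(1)$. In both cases $\limsup_p(C^u_p-C^*_p)\ge h_j$. ∎

### Proof of Proposition 2

**Upper bound.** Fix $j$ and measure time in units of $l_j$. When $V=w$, demands are admitted at rate $\Lambda(w)$. This rate equals $\Lambda_n$ for $w\in(K_{n-1},K_n]$ and is zero for $w>K_N$. The process $V$ is bounded and regenerates at zero, with finite mean cycle length. Below, $V$ has its stationary distribution.

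Let $\delta=\mu-\nu_j$, and let

$$\beta_k=\mathbb E\big[(\nu_j-\Lambda(V))\mathbf 1\{V>K_k\}\big]$$

be the rate of deferrals that occur above $K_k$. The deferral rate of tier $k$ is at most $\beta_k$, and the total deferral rate is $\beta_1$. Balancing inflow and outflow gives $\mu\mathbb P(V=0)=\delta+\beta_1$.

Fix $k$. Define a continuous function $\psi$ with $\psi(0)=1$, such that $\log\psi$ has slope $\gamma_n$ on $(K_{n-1}+1,K_n)$ for $n\le k$ and slope zero elsewhere. Then $\psi=e^{(1+2\epsilon)x_k}$ on $[K_k,\infty)$.

Let $w\ge0$ lie in $(K_{n-1},K_n]$ with $n\le k$. The slope of $\log\psi$ on $[w,w+1]$ is at most $\gamma_n$, so

$$\Lambda(w)\int_w^{w+1}\psi\le\Lambda_n\frac{e^{\gamma_n}-1}{\gamma_n}\psi(w)=\mu\psi(w).$$

The stationary mean drift of $\int_0^V\psi$ is zero. Splitting into the cases $V=0$, $0<V\le K_k$ and $V>K_k$ gives

$$0=\mathbb E\Big[\Lambda(V)\int_V^{V+1}\psi-\mu\psi(V)\mathbf 1\{V>0\}\Big]\le\mu\mathbb P(V=0)-e^{(1+2\epsilon)x_k}\,\mathbb E\big[(\mu-\Lambda(V))\mathbf 1\{V>K_k\}\big].$$

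Since $\mu>\nu_j$, this implies $\beta_k\le e^{-(1+2\epsilon)x_k}(\delta+\beta_1)$. The case $k=1$ gives $\beta_1\le\delta$. Hence $\beta_k\le2\delta e^{-(1+2\epsilon)x_k}$.

By (9), $\epsilon x_k\ge k\log(1/\eta)$. Therefore

$$\sum_ke^{(1+\epsilon)x_k}\beta_k\le2\delta\sum_{k\ge1}\eta^k\le2\epsilon\delta.$$

Return to the original time scale. A demand that is back-ordered at time $t$ was deferred by some component $j$ during $(t-l_j,t]$. In tier $k$ we have $\tilde b^i/h_j\le e^{(1+\epsilon)x_k}$. So by (2), $C^b$ is at most the sum over $j$ of $h_j$ times

$$s_j-\nu_j+\sum_ke^{(1+\epsilon)x_k}\beta_k\ \le\ \delta+N+(1+2\epsilon)(\underline G-\delta)+2\epsilon\delta\ =\ (1+2\epsilon)\underline G+N.$$

By (10), this is at most $(1+8\epsilon)G_j$.

**Lower bound.** Fix $j$ and put $\alpha=1-2\epsilon$. Apply Lemma A2 to the rates $\Lambda_k$ and the values $\alpha y_k$. This yields $u_k$, $g_k$ and a minimum $F^*\ge\alpha\underline G$.

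Divide the lead time at the points

$$t_k=t-l_j+l_j(u_1+\dots+u_k),\qquad k=0,\dots,N.$$

Let $X_k$ count the demands of tiers $k,\dots,N$ in $(t_{k-1},t_k]$. The $X_k$ are independent Poisson variables with means $\Lambda_ku_k$.

Let $k(i)$ be the tier of product $i$. We have $B^i(t)\le B^i(t_{k(i)})+D^i(t_{k(i)},t]$. Substituting this into (1) gives

$$Y_j+\sum_{i\in\mathcal I_j}B^i(t_{k(i)})\ \ge\ \sum_{i\in\mathcal I_j}D^i(t_0,t_{k(i)}]\ =\ \sum_kX_k.\tag{12}$$

Define

$$A_k=\{X_k\ge\Lambda_ku_k+(1-\epsilon)g_k-1\},\qquad A=\bigcap_kA_k.$$

By Lemma A2, on $A$ we have

$$\sum_kX_k\ge\nu_j+(1-2\epsilon)F^*-N\ge\nu_j+\alpha^2\underline G-N.$$

By (9), $\alpha y_k\ge1/(2\epsilon)\ge2$, so Lemma A3 applies to each $A_k$. Also by (9),

$$k\log(e/\epsilon)\le k\log(1/\eta)\le k\eta x_1\le\epsilon x_k.$$

For a product $i$ in tier $k$, we have $x_k\le\theta^i_j$ and $\log m\le\epsilon\theta^i_j$. It follows that

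$$\frac1{\mathbb P(A_1\cap\dots\cap A_k)}\le e^{\alpha x_k}(e/\epsilon)^k\le e^{(1-\epsilon)x_k}\le\frac{\tilde b^i}{mh_j}.$$

The events $A_{k+1},\dots,A_N$ are independent of the history up to $t_k$. Hence

$$\mathbb E[B^i(t_k)\mid A]=\mathbb E[B^i(t_k)\mid A_1\cap\dots\cap A_k]\le\frac{\tilde b^i}{mh_j}\,\mathbb EB^i(t_k).$$

Moreover $\mathbb E[Y_j\mid A]=\mathbb EY_j$. Take the expectation of (12) given $A$, multiply by $h_j$, and use (10):

$$h_j(\mathbb EY_j-\nu_j)+\sum_{i\in\mathcal I_j}\frac{\tilde b^i}m\,\mathbb EB^i(t_{k(i)})\ \ge\ h_j(\alpha^2\underline G-N)\ \ge\ h_j(1-10\epsilon)\underline G.$$

If $\epsilon\ge1/11$, the claimed lower bound is trivial. Otherwise $(1-10\epsilon)\underline G\ge(1-11\epsilon)G_j$ by (10). Now sum over $j$. Product $i$ receives total weight $|\mathcal J^i|\tilde b^i/m\le\tilde b^i$, and the offsets $t-t_{k(i)}$ do not depend on $t$. Lemma A1 gives $C^*\ge(1-11\epsilon)\hat C$. ∎

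### Proof of Proposition 3

**Part 1.** By (1),

$$\sum_i\tilde b^iB^i(t)=\sum_jh_j\sum_{i\in\mathcal I_j}\frac{\tilde b^i}{h^i}B^i(t)\ge\sum_jh_je^{\underline\theta_j}(D_j-Y_j)^+.$$

With (2), this gives $C^*\ge\sum_jh_jn_j(\underline\theta_j)$. We have $\zeta\ge1$ and $\bar\theta_j\le\zeta\underline\theta_j$, and $n_j$ is nondecreasing. By (3), it suffices to prove $n_j(\zeta\theta)\le\zeta(n_j(\theta)+1)$ for $\theta>0$.

The Poisson distribution has an increasing hazard rate, so $k\mapsto-\log\mathbb P(D_j\ge k)$ is convex and increasing on $\{0,1,\dots\}$. Let $\varphi$ be the inverse of its linear interpolation. Then $\varphi$ is concave, and we may take $D_j=\lfloor\varphi(X)\rfloor$ with $X$ standard exponential.

For every $s$,

$$s+e^\theta\mathbb E(D_j-s)^+\ge\mathbb E[D_j\mid X>\theta],$$

with equality at $s=\lfloor\varphi(\theta)\rfloor$. Hence $n_j(\theta)+\nu_j=\mathbb E\lfloor\varphi(\theta+X)\rfloor$.

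Concavity gives $\varphi(\zeta\theta+X)\le\zeta\varphi(\theta+X)-(\zeta-1)\varphi(X)$. Taking expectations, and using $\lfloor z\rfloor\le z<\lfloor z\rfloor+1$, we obtain

$$n_j(\zeta\theta)+\nu_j\le\zeta\big(n_j(\theta)+\nu_j+1\big)-(\zeta-1)\nu_j.$$

This is the required inequality.

**Part 2.** Use $z^+\le e^{\gamma z-1}/\gamma$ in the definition of $n_j$, and choose $s=(\theta+\nu_j(e^\gamma-1)-1)/\gamma$. Minimizing over $\gamma$ gives

$$n_j(\theta)\le g(\nu_j,\theta).\tag{13}$$

With (3), this proves $C^u\le\hat C^f$.

Now consider any FCFS policy. At time $t$, the last $(D_j-Y_j)^+$ demands for $j$ still lack their unit. Of these, $Y_j^-=\max(-Y_j,0)$ arrived by time $t-l_j$, and $(D_j-Y_j^+)^+$ arrived later. Given $Y_j$ and $D_j$, each later demand is of type $i$ with probability $\lambda^i/\lambda_j$. Since $\tilde b^i\ge mh_j$ by (7),

$$\mathbb EY_j-\nu_j+\sum_{i\in\mathcal I_j}\frac{\tilde b^i}{mh_j}\mathbb EB^i(t)\ \ge\ \mathbb EY_j^+-\nu_j+\frac{e^{\bar\theta_j}}m\mathbb E(D_j-Y_j^+)^+\ \ge\ n_j(\bar\theta_j-\log m).$$

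Multiplying by $h_j$ and summing gives $C^f\ge\sum_jh_jn_j(\bar\theta_j-\log m)$.

By the definition of $n_j$, if $\mathbb P(D_j\ge z)\ge e^{-\theta}$ then $n_j(\theta)\ge z-\nu_j$. Apply Lemma A3 with $y=(1-3\eta)\bar\theta_j$ and with $\eta$ in place of $\epsilon$. Since $\bar\theta_j\ge x_1$, (7) and (9) give $\log m\le\eta\bar\theta_j$ and $\log(e/\eta)\le2\eta\bar\theta_j$. So $\eta e^{-y-1}\ge me^{-\bar\theta_j}$, and by scaling

$$n_j(\bar\theta_j-\log m)\ge(1-\eta)\,g(\nu_j,y)-1\ge(1-4\eta)\,g(\nu_j,\bar\theta_j)-1.$$

It remains to show that $g(\nu_j,\bar\theta_j)\ge1/\eta$. It is enough to show this for $g=g(\nu_j,x_1)$. If $g\ge x_1$, use (9). Otherwise, by (7),

$$x_1=I(\nu_j,\nu_j+g)\le g\log(1+x_1/\nu_j)\le g\,\eta x_1.\qquad∎$$

### Proof of Corollary 4

Uniformly in $v\ge1$, we have

$$\theta^i_j=a^i\log p+O(1),\qquad\bar\theta_j=\bar a_j\log p+O(1),\qquad\eta=O(\log\log p/\log p).$$

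Part 1 follows from Propositions 2 and 3.

Let $\rho=v/\log p$. Let $G_j(\rho)$ denote (4) with demand rates $\rho\lambda^i_1$ and exponents $a^i$. By the same propositions and the three properties in Section 3.3,

$$\frac{C^u}{C^*}=(1+o(1))\,\Phi(\rho),\qquad\Phi(\rho)=\frac{\sum_jh_j\,g(\rho\nu_{j1},\bar a_j)}{\sum_jh_jG_j(\rho)}.$$

Homogeneity and scaling show that $\Phi$ is continuous on $(0,\infty)$.

If $\underline a_j=\bar a_j$, then $G_j(\rho)=g(\rho\nu_{j1},\bar a_j)$. This proves Part 2. If $\underline a_j<\bar a_j$, then $G_j(\rho)<g(\rho\nu_{j1},\bar a_j)$, because $\Gamma$ is strictly increasing. So in the case of Part 3, $\Phi>1$ on $(0,\infty)$. It remains to find the limits of $\Phi$ at the two ends. Write $\nu=\rho\nu_{j1}$.

*The limit $\rho\to\infty$.* For $x>\underline a_j$, the ratio $\nu/\nu_j(x)$ is at least a fixed number greater than one. So the part of the integral in (4) above $\underline a_j$ is bounded, and $G_j(\rho)=g(\nu,\underline a_j)+O(1)$. By (5), $g(\nu,y)\sim\sqrt{2\nu y}$ as $\nu\to\infty$. This gives the stated limit, which exceeds one.

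*The limit $\rho\to0$.* Let $\phi>0$ be the fraction of the demand for $j$ that has $a^i=\bar a_j$. At the minimizer $\mu$ for $G_j(\rho)$, put $\gamma=\Gamma(\mu/\nu)$ and $\gamma'=\Gamma(\mu/(\phi\nu))\ge\gamma$. Then

$$g(\nu,\bar a_j)\ \ge\ G_j(\rho)\ \ge\ \mu-\nu+\frac{\bar a_j}{\gamma'}\ \ge\ \frac\gamma{\gamma'}\,g(\nu,\bar a_j).$$

By (5), $g(\nu,\bar a_j)\to0$, which forces $\gamma'\to\infty$. The function

$$\log\frac{e^z-1}z=\frac z2+\log\frac{\sinh(z/2)}{z/2}$$

has slope at least $1/2$. Therefore $\gamma'-\gamma\le2\log(1/\phi)$. So $\gamma/\gamma'\to1$ and $\Phi(\rho)\to1$.

Thus $\Phi(\rho)\to1$ if and only if $\rho\to0$, which proves Part 3. ∎
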